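\documentclass[prl,amsmath,amssymb,onecolumn,10pt]{revtex4}
\usepackage{hyperref}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{{\cal L}}
\newcommand{\cN}{{\cal N}}

\begin{document}

\title{Driven manifolds in infinite dimension: sliding below the complexity threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the $T=0$ relaxational dynamics of an elastic manifold of internal dimension $d=1,2,3$, started flat and pulled through a smooth isotropic Gaussian medium of dimension $N$. The limit $N\to\infty$ is taken at fixed size and time. Let $f_{\rm st}$ be the force at which the annealed complexity of minima vanishes. For every correlator and every stiffness we find an explicit force $f_+<f_{\rm st}$ above which a large manifold slides at positive velocity, up to times exponential in its volume. As the stiffness $\kappa$ tends to zero, $f_+/f_{\rm st}\to e^{-1/2}$, while stable equilibria survive up to $(1-o(1))f_{\rm st}$. Sliding and pinned states then coexist, and the outcome depends on the initial condition. For the Gaussian-shaped correlator and $\kappa\to0$, on the time scale $\kappa^{-2}$, the manifold is arrested below $\sqrt{2d\kappa}$ and slides above $2\sqrt{2d\kappa}$, although $f_{\rm st}$ diverges.
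\end{abstract}

\maketitle

An elastic line or membrane pulled through a disordered medium stays trapped at small force and slides at large force \cite{Fisher}. For an interface, which has one displacement component, the threshold is a property of the energy landscape alone. By Middleton's theorem \cite{Middleton} no trajectory can overtake an equilibrium, so sustained motion starts only when the last equilibrium has gone. With $N>1$ components there is no such ordering, and a moving manifold might go around its equilibria.

We consider the model of \cite{MP,FLD} at zero mass. The field ${\bf u}(x)\in\mathbb{R}^N$ lives on $(\mathbb{Z}/L\mathbb{Z})^d$, with $L\ge3$ and $1\le d\le3$. Its energy is
\be
{\cal H}[{\bf u}]=\frac12\sum_{x,y}A_{xy}\,{\bf u}(x)\cdot{\bf u}(y)+\sum_xV({\bf u}(x),x)-\sqrt N f\sum_x e_0\cdot{\bf u}(x),\qquad A=-\kappa\Delta ,
\ee
where $\Delta$ is the lattice Laplacian, $\kappa>0$, and $e_0$ is a unit vector. The potentials are independent centered Gaussian fields with covariance $NB(|{\bf u}-{\bf u}'|^2/N)$, where
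\be\label{B}
B(z)=\int_0^\infty e^{-\lambda z/2}\,\nu(d\lambda).
\ee
This is Schoenberg's general form \cite{Schoenberg}, up to a constant. We assume that $\nu$ is a finite measure on $(0,\infty)$ with all moments finite. We choose units in which $4B''(0)=1$, so that $\pi(d\lambda)=\lambda^2\nu(d\lambda)$ is a probability measure, and put $\sigma^2=-2B'(0)$. Small $\kappa$ means strong pinning. The eigenvalues of $A$ are denoted by $a$, the average over them by $\langle\cdot\rangle_L$, and its limit as $L\to\infty$ by $\int_k$.

Fyodorov and Le Doussal \cite{FLD} computed the annealed complexity of minima of this model in a confining well, and Ben Arous, Bourgade and McKenna proved their formula \cite{BBM}. Put $I_p(\psi)=\int_k(a+\psi)^{-p}$ and define the Larkin mass by $I_2(\mu_c)=1$. The massless complexity, and the force that cancels it, are
\be\label{Sst}
\Sigma_{\rm st}=\int_k\log\Big(1+\frac{\mu_c}{a}\Big)-\mu_cI_1(\mu_c)-\frac{\mu_c^2}{2}=\sum_{p\ge3}\frac{\mu_c^pI_p(\mu_c)}{p}>0,\qquad f_{\rm st}^2=2\sigma^2\Sigma_{\rm st}.
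\ee
Following \cite{FLRT}, they offered $f_{\rm st}$ as an upper bound on the depinning force and asked whether it is attained. They also noted that for $N>1$ pinning might depend on the initial condition.

Much less is known about the dynamics. Mean-field equations of the type introduced in \cite{CK} have been studied by scaling arguments and numerically, for the undriven manifold \cite{CKL} and for a driven particle \cite{Horner,Thalmann}. For a particle in short-range disorder they predict creep with no threshold. For spherical spin glasses the equations were derived rigorously in \cite{BDG}, and the limiting energy of the pure models at low temperature was established in \cite{Sellke}. We know of no rigorous comparison between the motion of a driven manifold and its complexity at large $N$.

The purpose of this Letter is to make that comparison. Let $\partial_t{\bf u}=-\nabla{\cal H}$ with ${\bf u}=0$ at $t=0$, and let
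\be
m(t)=\lim_{N\to\infty}\frac{1}{\sqrt N L^d}\sum_x e_0\cdot{\bf u}(x,t).
\ee
We show below that this limit exists in probability and is deterministic.

\medskip\noindent{\bf Theorem 1.} {\it Let $B$ be as in \eqref{B} and $\kappa>0$. Put $Q=1+2\Sigma_{\rm st}/\mu_c^2$, so that $f_{\rm st}^2=\sigma^2\mu_c^2(Q-1)$, and define
\be\label{fplus}
f_+^2=\sigma^2\mu_c^2\log Q\quad\text{if } Q\le e,\qquad f_+^2=\sigma^2\mu_c^2\,Q/e\quad\text{if } Q\ge e .
\ee
Then $f_+<f_{\rm st}$. For every $f>f_+$ there is $K<\infty$ such that $m(t)\ge t/K$ whenever $L\ge K$ and $K\le t\le\exp(L^d/K)$.}

\medskip
Like $f_{\rm st}$, the force $f_+$ depends on the disorder only through $B'(0)$ and $B''(0)$. In the continuum limit $\kappa\to\infty$ one has $Q\to4/d$ \cite{FLD}, so $f_+/f_{\rm st}$ tends to $0.70$, $0.83$ and $0.93$ for $d=1,2,3$. For $\kappa\to0$ one has $\mu_c\to1$ and $\Sigma_{\rm st}=\log(1/\kappa)+O(1)$, so $f_+/f_{\rm st}\to e^{-1/2}$. In this regime we can also show that the equilibria which the manifold misses are really there.

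\medskip\noindent{\bf Theorem 2.} {\it Let $B$ be as in \eqref{B} and $0<\eta<1$. There is $\kappa_0>0$ such that the following holds for $\kappa<\kappa_0$, $0\le f\le(1-\eta)f_{\rm st}$ and every $L$. With probability tending to one as $N\to\infty$, ${\cal H}$ has a nondegenerate local minimum with $\max_x|{\bf u}(x)|\le2\sqrt N/\kappa$.}

\medskip
At strong pinning there is therefore an interval of forces in which an open set of initial conditions is pinned, while the flat manifold slides. For the Gaussian-shaped correlator the two phenomena occur at forces of different orders of magnitude.

\medskip\noindent{\bf Theorem 3.} {\it Let $B(z)=e^{-z/2}$ and $f=\theta\sqrt{2d\kappa}$ with $\theta>0$ fixed. For small enough $\kappa$, and with constants $c,C>0$ depending only on $\theta$ and $d$, the following hold for every $L$.

(i) If $\theta>2$, then $m(t)\ge c\kappa^2t$ for all $t\ge\kappa^{-2}$.

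(ii) If $\theta<1$, then $m(t)\le C\kappa^{1/4}$ for all $t\le\kappa^{-11/5}$.}

\medskip
Thus on the time scale $\kappa^{-2}$ there is a dynamical threshold of order $\sqrt\kappa$, whereas $f_{\rm st}\sim\sqrt{2\log(1/\kappa)}$.

The idea behind Theorem 1 is as follows. Near a point reached by the flow, the mean potential is a superposition, with {\it positive} weights, of wells centered at earlier positions. If the motion is slow, marginal stability fixes the total weight of the wells left behind to be $\mu_c$. Such a superposition cannot resist a force without also having higher derivatives along $e_0$, and these cost complexity. We give this argument next. Two lemmas, and the proofs of Theorems 2 and 3, are in the Supplementary Material (SM).

\medskip
{\bf Limiting dynamics.} We measure positions in units of $\sqrt N$, and set $W_N^x(u)=V(\sqrt Nu,x)/N$ and $n=L^d$. The flow becomes
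\be\label{flow}
\dot u^N_x=-(Au^N)_x-\nabla W_N^x(u^N_x)+fe_0,\qquad u^N(0)=0 .
\ee
A tilde denotes the part of a vector orthogonal to $e_0$. We write ``w.h.p.'' for ``with probability tending to one as $N\to\infty$''.

We need to probe each scale $\lambda$ of the potential separately. Given a weight $g_\lambda$ with $|g_\lambda|\le C(1+\lambda)$ and a shift $y_\lambda\in\mathbb{R}$, let $W_N^x[g,y]$ be centered jointly Gaussian fields, independent for different $x$, with
\be\label{cov}
\E\,W_N^x[g,y](u)\,W_N^x[g',y'](u')=\frac1N\int g_\lambda g'_\lambda\,e^{-\lambda|u-u'-(y_\lambda-y'_\lambda)e_0|^2/2}\,\nu(d\lambda),\qquad W_N^x=W_N^x[1,0].
\ee

Given a continuous kernel $0<c(t,s)\le1$, define $Z_a(t,s)$ for $t\ge s\ge0$ by
\be\label{Z}
\partial_tZ_a(t,s)=-aZ_a(t,s)+\int_s^tc(t,r)\,\langle Z_{a'}(t,r)\rangle_L\,Z_a(r,s)\,dr,\qquad Z_a(s,s)=1,
\ee
where the average is over $a'$. The response functions and the memory kernel are
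\be
R_a(t,s)=Z_a(t,s)\,e^{-\int_s^t\xi},\qquad \xi(t)=\partial_t\log Z_0(t,0),\qquad R=\langle R_a\rangle_L,\qquad M=cR .
\ee
Finally, let $\chi(t)=\int_0^tR_0(t,s)\,ds$ and
\be
\cL z(t)=\dot z(t)+\int_0^tM(t,s)\,[z(t)-z(s)]\,ds .
\ee

\noindent{\bf Lemma 1.} {\it Fix $L$ and $f>0$. There are deterministic $C^1$ curves $u_x(t)\in\ell^2$ such that the scalar products among $e_0$ and the $u_x^N(t)$, and the speeds $|\dot u^N_x(t)|$, converge in probability to those of $u$. The quantities $m(t)=e_0\cdot u_x(t)$, $D(t,s)=|u_x(t)-u_x(s)|^2$ and $|\dot u(t)|:=|\dot u_x(t)|$ do not depend on $x$. With $c=4B''(D)$, the following hold.

(a) $0<R_a\le R_0\le1$, \ $\xi(t)=\int_0^tM(t,s)\,ds$, \ $\cL m=f$, \ and $m=f\chi$.

(b) $|A\tilde u(t)|^2\le n\sigma^2$, \ $|\tilde u(t)|^2\le n\sigma^2t^2$, \ and $\int_0^t|\dot u|^2\le(f+\sigma^2/f)\,m(t)$. The first two norms are summed over sites.

(c) In probability,
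\be\label{wake}
-W_N^x[g,y](u_x^N(t))\to\int_0^tds\,R(t,s)\int\nu(d\lambda)\,\lambda g_\lambda\,e^{-\lambda|u_x(t)-u_x(s)-y_\lambda e_0|^2/2}.
\ee
In particular $-W_N^x[\lambda,0](u_x^N(t))\to\xi(t)$.

(d) The empirical spectral law of the Hessian at $u^N(t)$ converges in probability to $\rho_L$ shifted by $\xi(t)$. Here $\rho_L$ is the free convolution of the semicircle law on $[-2,2]$ with the spectral law of $A$.}

\medskip\noindent{\bf Lemma 2.} {\it Fix finitely many pairs $(g,y)$. Let $\cN_x(u)$ be the largest operator norm of a derivative of order at most three of the corresponding fields $W^x_N[g,y]$, over the unit ball around $u$. There is $C$, independent of $L$ and $t$, such that for $1\le t\le e^{n}$ we have $\sum_x\cN_x(u_x^N(t))^2\le Cn$ w.h.p.}

\medskip
{\bf Slow motion is marginal.} Suppose that the conclusion of Theorem 1 fails at some $f>0$. Then there are $L_j\to\infty$ and $t_j\to\infty$ with $\log t_j=o(L_j^d)$ and $m(t_j)=o(t_j)$. We must show that $f\le f_+$. Write $I=I_1(\mu_c)$ and $\xi_e=\mu_c+I$. The strictly convex function $\psi+I_1(\psi)$ attains its minimum $\xi_e$ at $\psi=\mu_c$.

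We first bound the time average of $\xi$. The solution of \eqref{Z} increases with $c$. For $c\equiv1$ it is the increasing limit of iterates whose Laplace transforms obey
\[
\hat Z_a^{(k+1)}(P)=\big(P+a-\langle\hat Z^{(k)}_{a'}(P)\rangle_L\big)^{-1},\qquad \hat Z^{(0)}=0 .
\]
Take $P=\mu_c+\langle(a+\mu_c)^{-1}\rangle_L$, which tends to $\xi_e$. By induction $\hat Z_a(P)\le(a+\mu_c)^{-1}$. Since $Z_0$ is nondecreasing in time, we obtain $\int_0^t\xi=\log Z_0(t,0)\le Pt+\log(P/\mu_c)$.

By Lemma 1(b) the mean of $|\dot u|^2$ over $[0,t_j]$ tends to zero. Let $T_j\to\infty$ slowly enough. Then the first two limits below hold for all times in $[T_j,t_j]$ outside a set of relative measure $o(1)$. As $\xi\ge0$, we can choose $\tau_j\in[T_j,t_j]$ such that, along a subsequence,
\be\label{slow}
|\dot u(\tau_j)|\to0,\qquad\int_{\tau_j-T_j}^{\tau_j}|\dot u|\to0,\qquad\xi(\tau_j)\to\xi_\infty\le\xi_e .
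\ee
On $[\tau_j-T_j,\tau_j]$ we have $c\to1$ uniformly. Lemma 2, applied to $W_N^x[\lambda,0]$, shows that $\xi\to\xi_\infty$ uniformly there. Hence $R_a(\tau_j,\tau_j-s)\to e^{-\xi_\infty s}Z^\infty_a(s)$, where $Z^\infty$ solves \eqref{Z} with $c\equiv1$ and $L=\infty$.

Because $R_0\le1$, the transforms $\hat Z_a^\infty(P)$ are finite for every $P>\xi_\infty$. By \eqref{Z} they equal $(a+\psi)^{-1}$ for some $\psi>0$ with $P=\psi+I_1(\psi)\ge\xi_e$. It follows that $\xi_\infty=\xi_e$, and that $\psi\to\mu_c$ as $P\downarrow\xi_e$. Therefore
\be\label{marg}
\xi(\tau_j)\to\mu_c+I,\qquad\lim_{T\to\infty}\lim_{j\to\infty}\int_{\tau_j-T}^{\tau_j}R(\tau_j,s)\,ds=I .
\ee

\medskip
{\bf The wake of the trajectory.} Fix $\alpha\ge0$ and $\beta>0$. Let $h_\lambda$ be the maximum over $y$ of $(\alpha+\beta y)e^{-\lambda y^2/2}$. It is attained at the positive root $y_\lambda$ of $\lambda y(\alpha+\beta y)=\beta$, and $h_\lambda\le\alpha+\beta/\sqrt\lambda$. The convex function
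\[
H_\lambda(y)=h_\lambda\,e^{\lambda y_\lambda y-\lambda y_\lambda^2/2}
\]
is tangent to $\alpha+\beta y$ at $y_\lambda$, so $H_\lambda(y)\ge\alpha+\beta y$ for all $y$. Put $\bar H=\int H_\lambda(0)\,\pi(d\lambda)$ and define
\be
X^x=-I\,W_N^x[\lambda,0]-W_N^x[\lambda h,y],\qquad v:=N\,{\rm Var}\,X^x(u)=I^2+2I\bar H+\int h_\lambda^2\,\pi(d\lambda).
\ee
Write $\tau=\tau_j$ and $y_s=m(\tau)-m(s)$. Lemma 1(a) gives $\int_0^\tau M(\tau,s)\,y_s\,ds=f-\dot m(\tau)$. So by \eqref{wake}, $X^x(u_x^N(\tau))$ converges to
\[
X_j=(I+\alpha)\,\xi(\tau)+\beta\,[f-\dot m(\tau)]+\int_0^\tau ds\,R(\tau,s)\int\pi(d\lambda)\,e^{-\lambda D(\tau,s)/2}\,\big[H_\lambda(y_s)-\alpha-\beta y_s\big].
\]
The last integrand is nonnegative. We keep only $s\in[\tau-T,\tau]$, where $D\to0$ and $y_s\to0$. By Fatou's lemma and \eqref{marg}, the last term is at least $I(\bar H-\alpha)-o(1)$. Thus
\be\label{gain}
\liminf_jX_j-\frac v2\ \ge\ \frac{I^2}{2}+I\mu_c+\alpha\mu_c+\beta f-\frac12\int h_\lambda^2\,\pi(d\lambda).
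\ee

\medskip
{\bf Complexity of the states that are reached.} We now bound the left side of \eqref{gain} by a first moment. Since $u^N(\tau)$ is only an approximate equilibrium, we measure a volume instead of counting points. (A different extension of the Kac--Rice method to approximate critical points is given in \cite{HStriv}.) For configurations $w=(w_x)$ orthogonal to $e_0$, put $G_x(w)=(Aw)_x+\tilde\nabla W_N^x(m(\tau)e_0+w_x)$. For $\eta>0$ define
\be
{\cal V}=\Big(\frac{N}{2\pi\eta^2}\Big)^{\frac{(N-1)n}{2}}\int dw\,\exp\Big(-\frac{N|G(w)|^2}{2\eta^2}-\frac{N|w|^2}{2\tau^4}+N\sum_xX^x(m(\tau)e_0+w_x)\Big).
\ee
By \eqref{cov}, $X^x(u)$ is independent of $\tilde\nabla W_N^x(u)$, whose components are independent with variance $\sigma^2/N$. Gaussian integration gives
\[
\E{\cal V}=e^{Nnv/2}\det\big(A^2+(\sigma^2+\eta^2)\tau^{-4}\big)^{-(N-1)/2}.
\]
The zero mode of $A$ is negligible because $\log\tau=o(n)$. Markov's inequality therefore gives, w.h.p.,
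\be\label{up}
\frac{\log{\cal V}}{Nn}\le\frac v2-\int_k\log a+o_j(1).
\ee

For a lower bound, let ${\cal K}$ be the Hessian at $u^N(\tau)$ in the directions orthogonal to $e_0$. Fix $\epsilon\in(0,1)$ and take $\eta<\epsilon^2/2$. Let $\zeta$ be centered Gaussian with covariance $(\eta^2/N)({\cal K}^2+\epsilon^2)^{-1}$. W.h.p. it satisfies $|{\cal K}\zeta|^2\le2\eta^2n$, and $|\zeta_x|^2\le2\eta^2/\epsilon^2$ for all $x$. For such $\zeta$ and $w=\tilde u^N(\tau)+\zeta$, Taylor's formula and Lemma 2 give
\[
|G(w)-{\cal K}\zeta|\le\sqrt n\,\big(|\dot u(\tau)|+C\eta^2/\epsilon^2+o_N(1)\big),\qquad\sum_xX^x\ge n\,\big(X_j-C\eta/\epsilon-o_N(1)\big).
\]
Also $|w|^2/\tau^4\le Cn/\tau^2$ by Lemma 1(b). Restrict the integral to these $w$, and use $|{\cal K}\zeta|^2\le\zeta\cdot({\cal K}^2+\epsilon^2)\zeta$. We obtain, w.h.p.,
\be\label{low}
\frac{\log{\cal V}}{Nn}\ge X_j-\frac{\log\det({\cal K}^2+\epsilon^2)}{2Nn}-\frac{C\eta}{\epsilon^2}-o_j(1).
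\ee

Now let $N\to\infty$, $j\to\infty$, $\eta\to0$ and $\epsilon\to0$, in this order. For fixed $j$ the norm of ${\cal K}$ is bounded w.h.p. By Lemma 1(d), the determinant term then tends to $\int\log|s+\xi_e|\,\rho_\infty(ds)$. The law $\rho_\infty$ has lower edge $-\xi_e$. Its self-consistent equation reads $\int\rho_\infty(ds)/(s+\psi+I_1(\psi))=I_1(\psi)$ for $\psi>\mu_c$ \cite{FLD,BBM}. Integrating this from $\psi=\infty$ down to $\mu_c$ gives
\[
\int\log(s+\xi_e)\,\rho_\infty(ds)=\int_k\log(a+\mu_c)+\frac{I^2}{2}.
\]
Combining \eqref{gain}, \eqref{up}, \eqref{low} and \eqref{Sst}, we find that for all $\alpha\ge0$ and $\beta>0$
\be\label{master}
\alpha\mu_c+\beta f-\frac12\int h_\lambda^2\,\pi(d\lambda)\ \le\ \Sigma_{\rm st}+\frac{\mu_c^2}{2}=\frac{\mu_c^2\,Q}{2}.
\ee

It remains to optimize. The derivative of $h_\lambda^2$ with respect to $1/\lambda$ is $\beta^2e^{-\lambda y_\lambda^2}$. The exponent $\lambda y_\lambda^2=\beta y_\lambda/(\alpha+\beta y_\lambda)$ is nondecreasing in $1/\lambda$, because $y_\lambda$ is increasing in $1/\lambda$ and $\alpha\ge0$. So $h_\lambda^2$ is concave in $1/\lambda$. Since $\int\lambda^{-1}\pi(d\lambda)=\sigma^2$, Jensen's inequality bounds the integral in \eqref{master} by $h^2_{1/\sigma^2}$.

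Take $\alpha=b(1-r^2)$ and $\beta=br/\sigma$, with $0<r\le1$ and $b>0$. Then $y_{1/\sigma^2}=\sigma r$ and $h^2_{1/\sigma^2}=b^2e^{-r^2}$. Maximizing over $b$ yields
\[
e^{r^2}\big[\mu_c(1-r^2)+rf/\sigma\big]^2\le\mu_c^2\,Q .
\]
If $f\le\sigma\mu_c$, the choice $r=f/(\sigma\mu_c)$ gives $\exp(f^2/\sigma^2\mu_c^2)\le Q$. Otherwise $r=1$ gives $ef^2\le\sigma^2\mu_c^2Q$. In both cases $f\le f_+$. Finally, $\log Q<Q-1$ for $Q>1$, and $Q/e<Q-1$ for $Q\ge e$. This proves Theorem 1.

\medskip
We have shown that $f_{\rm st}$ always overestimates the force needed to set a flat manifold in motion at $N=\infty$. At strong pinning this is not a defect of the annealed approximation, since the minima exist in a typical sample. Several questions are not settled here. We have not determined the exact dynamical threshold, and we have proved coexistence only for small $\kappa$. The arrest in Theorem 3(ii) holds over a finite time window and does not exclude much slower creep. Our dynamical results also say nothing about times that grow with $N$.

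\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

Sections 1--3 prove Lemmas 1 and 2. Section 4 proves Theorem 2, and Sections 5--7 prove Theorem 3.

We use one standard Gaussian estimate throughout. Fix a field $W_N^x[g,y]$, a radius and an order. Let $\cN$ be the largest operator norm of its derivatives up to that order, over a ball of that radius. Then
\be\label{gauss}
\mathbb{P}(\cN>C+b)\le e^{-cNb^2}\quad(b\ge0),\qquad\E\,e^{cN\cN^2}\le e^{CN},
\ee
with constants independent of $N$ and of the center. Indeed, a derivative evaluated on unit vectors is a Gaussian process with variance $O(1/N)$ and squared increments $O({\rm distance}^2/N)$. The Sudakov--Fernique and Borell--TIS inequalities \cite{AT} then give \eqref{gauss}. The bound persists for the centered remainder after Gaussian conditioning, since variances and increments can only decrease.

\section{1. The landscape at infinite $N$}

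We extend the Householder reduction of Gaussian matrices \cite{Trotter,Lu} to the Taylor coefficients of the potential. Deterministic limits of gradient methods on isotropic fields are also studied in \cite{Benning}.

Regard $\mathbb{R}^N$ as the span of $e_0,\dots,e_{N-1}$ in $\ell^2$. For a finitely supported multi-index $\omega$, put
\[
F^\lambda_\omega(u)=e^{-\lambda|u|^2/2}\,\frac{(\sqrt\lambda\,u)^\omega}{\sqrt{\omega!}},\qquad\text{so that}\qquad\sum_\omega F_\omega^\lambda(u)F_\omega^\lambda(u')=e^{-\lambda|u-u'|^2/2}.
\]
Let $(b_i)$ be an orthonormal basis of $L^2(\nu)$, and let the $\gamma^x_{i,\omega}$ be independent standard Gaussians. The fields \eqref{cov} are realized as
\be\label{series}
W_N^x[g,y](u)=N^{-1/2}\sum_{i,\omega}\gamma^x_{i,\omega}\int b_i(\lambda)\,g_\lambda\,F_\omega^\lambda(u-y_\lambda e_0)\,\nu(d\lambda).
\ee
A rotation fixing $e_0$ acts orthogonally on the coefficients with given $x$, $i$ and $|\omega|$.

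Enumerate all triples as $(x_j,i_j,\omega_j)$, $j\ge1$, in such a way that $\omega_j$ is supported in $\{0,\dots,j-1\}$. To do so, fix any list of the triples and take at each step the first admissible unused one. Define on $\ell^2$
\be
\phi^x[g,y](u)=\sum_{j:\,x_j=x}e_j\int b_{i_j}(\lambda)\,g_\lambda\sqrt\lambda\,F^\lambda_{\omega_j}(u-y_\lambda e_0)\,\nu(d\lambda),\qquad W^x[g,y](u)=-u\cdot\phi^x[g,y](u).
\ee
We omit $[g,y]$ when it equals $[1,0]$. Parseval's identity gives
\be\label{kernel}
\phi^x[g,y](u)\cdot\phi^{x'}(u')=\delta_{xx'}\int\lambda g_\lambda\,e^{-\lambda|u-u'-y_\lambda e_0|^2/2}\,\nu(d\lambda).
\ee
In particular $\phi^x(u)\cdot\phi^x(u')=\Gamma(|u-u'|^2)$, where $\Gamma=-2B'$. The maps $\phi^x$ have bounded derivatives of all orders. Hence $\nabla W^x(u)=-\phi^x(u)-d\phi^x(u)^*u$ is Lipschitz on bounded sets and grows at most linearly. Let $u(t)$ be the global solution of \eqref{flow} with $W^x$ in place of $W^x_N$.

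\medskip\noindent{\bf Reduction.} We perform the following step for $j=1,\dots,J$. Reveal the vector $(\gamma^{x_j}_{i_j,\,\omega_j+1_p})_{j\le p<N}$, where $1_p$ is the unit multi-index at $p$. Then change the basis $e_j,\dots,e_{N-1}$ so that this vector becomes $(-\zeta_j,0,\dots,0)$, with $\zeta_j\ge0$.

Different steps reveal different coefficients, because $p$ is the largest index occurring in $\omega_j+1_p$. The rotation at step $j$ does not change the coefficients revealed earlier, since those with $p\ge j$ are already zero. It acts orthogonally on the unrevealed coefficients and is independent of them. These therefore remain independent standard Gaussians, and $\zeta_j/\sqrt N\to1$. In the final basis,
\[
W_N^x[g,y](u)=-\sum_{j\le J}\frac{\zeta_j}{\sqrt N}\,(e_j\cdot u)\,\big(e_j\cdot\phi^x[g,y](u)\big)+W^x_{\rm rest}[g,y](u),
\]
where the last term is the part of \eqref{series} with unrevealed coefficients.

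Fix $k\le J$ and $u\in E_k={\rm span}(e_0,\dots,e_k)$. The last term has variance $O(1/N)$. Treating the coordinates $p\le J$ and $p>J$ separately gives
\[
\E|\nabla W^x_{\rm rest}(u)|^2\le\frac{\sigma^2(J+1)}{N}+\sum_{j>J}\big(e_j\cdot\phi^x(u)\big)^2 .
\]
Let $N\to\infty$ and then $J\to\infty$. We obtain $W_N^x[g,y](u)\to W^x[g,y](u)$ and $\nabla W_N^x(u)\to\nabla W^x(u)$ in mean square, uniformly for $u$ in a bounded subset of $E_k$.

On a finite time interval the limiting trajectory is compact, so it is uniformly close to its projection $u^{(k)}$ on $E_k$ when $k$ is large. By \eqref{gauss}, w.h.p. $\nabla W_N^x$ has a Lipschitz constant independent of $N,k,J$ on any fixed ball. Comparing the two vector fields at $u^{(k)}(t)$ and applying Gronwall's inequality shows that $\sup_t|u^N(t)-u(t)|\to0$ in probability, as $N$, then $J$, then $k$ tend to infinity. Scalar products, speeds and values of the fields do not depend on the basis, so they converge as $N\to\infty$. The limits $m$, $D$ and $|\dot u_x|$ are independent of $x$, because the law of $u^N$ is invariant under lattice translations.

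\medskip\noindent{\bf Hessian.} At $u\in E_k$, differentiate \eqref{series} twice along coordinates larger than $J$. The factor $e^{-\lambda|u|^2/2}$ contributes $-W_N^x[\lambda,0](u)$ times the identity. The unrevealed coefficients $\gamma^x_{i,\omega+1_p+1_{p'}}$, with $p,p'>J$, contribute a GOE matrix with off-diagonal variance $N^{-1}\int\lambda^2\nu(d\lambda)=1/N$. These matrices are independent for different $x$.

The empirical spectral law of $A\otimes1$ plus such independent GOE blocks converges in probability to $\rho_L$ \cite{KP,BBM}. Perturbations of bounded rank or small norm do not affect the limit. Thus Lemma 1(d) follows from Lemma 1(c), which we prove next.

\section{2. Response functions}

Iterating \eqref{Z} expresses $Z_a(t,s)$ as a sum over non-crossing pairings of points of $[s,t]$, integrated over their positions, as in \cite{GM}. The weight of a pairing is
\be\label{pair}
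e^{-a\tau_0}\prod_{\text{pairs }(r,r')}c(r,r')\,\big\langle e^{-a'\tau(r,r')}\big\rangle_L .
\ee
Here $\tau(r,r')$ is the length of the part of $[r',r]$ not covered by pairs nested inside it, and $\tau_0$ is the length covered by no pair. The series is dominated by $\sum_p4^p(t-s)^{2p}/(2p)!$. This gives existence, monotonicity in $c$, continuity in $c$ and in the law of $a$, and $0<Z_a\le Z_0$.

On $[s,\infty)$, the function $Z_0(\cdot,0)$ solves the linear equation of $Z_0(\cdot,s)$ with an extra nonnegative source. Hence $Z_0(t,s)Z_0(s,0)\le Z_0(t,0)$, which is $R_0\le1$. Dividing \eqref{Z} with $a=s=0$ by $Z_0(t,0)$ gives $\xi=\int M$. It then follows from \eqref{Z} that
\be\label{green}
(\cL+a)z=b\quad\Longleftrightarrow\quad z(t)=R_a(t,0)\,z(0)+\int_0^tR_a(t,s)\,b(s)\,ds .
\ee
Taking $z\equiv1$ gives $a\int_0^tR_a(t,s)\,ds\le1$.

Let $R_{xx'}$ be the matrix obtained by evaluating $a\mapsto R_a$ at $A$, so that $R_{xx}=R$. We claim that
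\be\label{rep}
\tilde u_x(t)=\sum_{x'}\int_0^tR_{xx'}(t,s)\,\phi^{x'}(u_{x'}(s))\,ds .
\ee
Call the right side $z_x(t)$. By \eqref{green}, $(\cL+A)z=\phi$. By \eqref{kernel},
\[
d\phi^x(u_x(t))^*z_x(t)=-\int_0^tM(t,s)\,[u_x(t)-u_x(s)]\,ds .
\]
Since $d\phi^*e_0=0$, the equation of motion becomes $(\cL+A)u=\phi+fe_0+d\phi^*(\tilde u-z)$. So $\tilde u-z$ solves a homogeneous linear Volterra equation with zero initial value, and it vanishes. This proves \eqref{rep}, and also $\cL m=f$ and $m=f\chi$. Taking the scalar product of \eqref{rep} with $\phi^x[g,y]$ proves \eqref{wake}.

By \eqref{rep}, the mode with eigenvalue $a$ has squared amplitude
\be\label{qa}
q_a(t)=\int_0^t\!\!\int_0^tR_a(t,s)R_a(t,s')\,\Gamma(D(s,s'))\,ds\,ds'\le\sigma^2\min(t^2,a^{-2}).
\ee
The elastic energy per site is ${\cal E}=\frac12\langle aq_a\rangle_L$, and the energy balance reads
\be\label{balance}
\int_0^t|\dot u|^2=fm(t)-W^x(u_x(t))-{\cal E}(t).
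\ee
By \eqref{wake}, $-W^x(u_x(t))\le\sigma^2\chi(t)$. Lemma 1(b) follows, and the proof of Lemma 1 is complete.

\section{3. Uniform bounds along the trajectory}

Define $\cN'_x$ like $\cN_x$, but with balls of radius $3$. For $w$ orthogonal to $e_0$, consider
\[
{\cal V}_0=\Big(\frac N{2\pi}\Big)^{\frac{(N-1)n}{2}}\int dw\,\exp\Big(-\frac N2|Aw|^2-\frac{N|w|^2}{2t^2}+cN\sum_x\cN'_x(m(t)e_0+w_x)^2\Big).
\]
By \eqref{gauss} and independence of the sites, $\E{\cal V}_0\le e^{CNn}\det(A^2+t^{-2})^{-(N-1)/2}$. This is at most $e^{C'Nn}$, because $n^{-1}\sum_{a\neq0}|\log a|$ is bounded in $L$ and $\log t\le n$.

On the other hand, restrict the integral to the product of the unit balls around the $\tilde u_x^N(t)$. Lemma 1(b) then gives, w.h.p.,
\[
{\cal V}_0\ge\exp\Big(-CNn+cN\sum_x\cN_x(u_x^N(t))^2\Big).
\]
Markov's inequality proves Lemma 2.

\section{4. Stable equilibria at strong pinning}

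Put $S=\log(1/\kappa)$, $\xi_0=\sqrt{\eta S}$ and $s^2=\xi_0^2+f^2/\sigma^2$. Since $f_{\rm st}^2=2\sigma^2(S+O(1))$, we have $s^2/2\le(1-\eta/2)S+O(1)$. At one site consider
\[
Y(u)=-\xi_0\,W_N[\lambda,0](u)+\frac f{\sigma^2}\,e_0\cdot\nabla W_N(u),
\]
which has variance $s^2/N$. Gaussian regression gives
\[
W_N(u+w)=\frac{Y(u)}{s^2}\,U(w)+W'_u(w),\qquad U(w)=\Big(\frac{f\,e_0\cdot w}{\sigma^2}-\xi_0\Big)\Gamma(|w|^2),
\]
with $W'_u$ independent of $Y(u)$. Here $\nabla U(0)=fe_0$ and $\nabla^2U(0)=\xi_0$. The derivatives of $U$ up to order three are $O(\sqrt S)$ on the unit ball.

Fix $\epsilon>0$. As $z\to\infty$, $\Gamma(z)$ and $(1+z)B''(z)$ tend to zero. So there is $r$, depending only on $\epsilon$ and $B$, such that the correlation coefficient of $Y$ is at most $\epsilon$ at distances at least $r$. The ball of radius $1/\kappa$ contains $(\kappa r)^{-N}$ points that are $r$-separated. For small $\kappa$ we may therefore choose $\lceil e^{Ns^2/2}\rceil$ of them.

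By Slepian's inequality \cite{AT} and a union bound, the maximum of $Y/s^2$ over these points lies in $[1-\epsilon,1+\epsilon]$ w.h.p. The expected number of points with $Y\ge(1-\epsilon)s^2$ is at most $2e^{\epsilon Ns^2}$. By independence and \eqref{gauss}, w.h.p. the $C^2$ norm of $W_u'$ on the unit ball is at most $C(1+\sqrt{\epsilon S})$ at all such points. Thus w.h.p. each site has a point $p_x$ with $|p_x|\le1/\kappa$ and
\[
\|W^x_N(p_x+\cdot)-U\|_{C^2(|w|\le1)}\le C(1+\sqrt{\epsilon S}).
\]

Let $r_0=c\sqrt\eta$ with $c$ small. Take $\epsilon$ small in terms of $\eta$, and then $\kappa$ small. On the product of the balls $|u_x-p_x|\le r_0$ we then have $\nabla^2W_N^x\ge\xi_0/4$ and $|(Au)_x|\le8d$. On the boundary of any one ball, the outward derivative of the total energy is at least
\[
\xi_0r_0/4-C(1+\sqrt{\epsilon S})-8d>0 .
\]
The minimum over the product is therefore interior, and its Hessian is at least $\xi_0/4$. This proves Theorem 2.

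\section{5. Gaussian correlator: geometry near the threshold energy}

From now on $\nu$ is the unit mass at $\lambda=1$. Then $c=\Gamma(D)=e^{-D/2}$ and $\xi(t)=-W^x(u_x(t))$. Fix a site and drop it from the notation. For $u\in\ell^2$ put $\delta=2+W(u)$. The value $-2$ is the threshold energy of \cite{Thalmann}. The identity \eqref{sos} below is a sum-of-squares counterpart of the algorithmic threshold of \cite{Subag,HS}.

Give $e_0$ depth $0$. Give $e_j$ depth one more than the largest depth in the support of $\omega_j$, or depth $1$ if $\omega_j=0$. Let $P_k$ project on depths at most $k$, and set
\[
u_k=(P_k-P_{k-1})u,\quad h_k=|u_k|^2\ \ (k\ge1),\quad h_0=\infty,\qquad\varrho_k=|u-P_ku|^2,\quad w_k=e^{-\varrho_k/2}.
\]
(The letters $h$ and $w$ are reused here.) The definition of $\phi$ gives
\be\label{proj}
|\phi|=1,\qquad P_0\phi=0,\qquad P_{k+1}\phi(u)=w_k\,\phi(P_ku).
\ee
Put $\psi_{k+1}=(P_{k+1}-P_k)\phi(P_ku)=\phi(P_ku)-e^{-h_k/2}\phi(P_{k-1}u)$. Then $|\psi_{k+1}|^2=1-e^{-h_k}$ and $-W(u)=\sum_{k\ge0}w_k\,\psi_{k+1}\cdot u_{k+1}$. Complete the squares, using $w_{k-1}=w_ke^{-h_k/2}$ and $\sum_{k\ge0}w_k(1-e^{-h_k/2})=1$. The result is
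\be\label{sos}
\delta=\frac12\sum_{k\ge0}w_k|u_{k+1}-\psi_{k+1}|^2+\sum_{k\ge0}w_k\,\Theta(h_k),
\ee
where $\Theta(\infty)=3/2$ and
\[
\Theta(h)=\frac12(1-e^{-h/2})^2+1-\Big(1+\frac h2\Big)e^{-h/2}\ \ge\ \frac{h^2}{4}e^{-h/2}.
\]
In particular $\delta\ge0$ and $\sum_{k\ge0}w_kh_{k+1}^2\le4\delta$.

The map $\cos\vartheta\,\phi+\sin\vartheta\,\partial_{e_0}\phi$ also satisfies \eqref{proj}, so its scalar product with $u$ is at most $2$ for every $\vartheta$. This means $W^2+(\partial_{e_0}W)^2\le4$. Along the flow we obtain
\be\label{ellipse}
(f-\dot m)^2\le4\delta(t),\qquad\delta(t)=2-\xi(t).
\ee

The next lemma is a one-sided form of the generalized fluctuation--dissipation relation of \cite{CK}. Let $\ell(t)=\int_0^t|\dot u|$ be the length of the path.

\medskip\noindent{\bf Lemma 3.} {\it For every $t$ and $\eta>0$,
\[
\int_0^tM(t,s)D(t,s)\,ds\le2+\delta(t)+2\eta^2+C\sqrt{(1+\ell(t)/\eta)\,\delta(t)} .
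\]}

\noindent{\it Proof.} Write $u=u(t)$. Choose at most $1+\ell/\eta$ points $u(s_i)$ such that the whole path lies within distance $\eta$ of them. Let $\Pi$ project on the span of the vectors $u-u(s_i)$, and let $v_1,\dots,v_p$ be an orthonormal basis of this span. We have $\int M\,|(1-\Pi)(u-u(s))|^2\,ds\le2\eta^2$. Put $\Phi=\sum_i(\partial_{v_i}^2+1)\phi(u)$. Then
\[
\Phi\cdot\phi(u')=e^{-|u-u'|^2/2}\,|\Pi(u-u')|^2,\qquad\text{so that}\qquad\Phi\cdot u=\int_0^t M\,|\Pi(u-u(s))|^2\,ds
\]
by \eqref{rep}. Differentiating \eqref{proj}, with $z=\Pi(u-P_ku)$, gives
\[
P_{k+1}\Phi=w_k\Big[|z|^2-2\,\partial_{P_kz}+\sum_i\big(\partial^2_{P_kv_i}+|P_kv_i|^2\big)\Big]\phi\,(P_ku).
\]
The three terms have norms at most $w_k\varrho_k$, $2w_k\sqrt{\varrho_k}$ and $w_k\sqrt{2p}$. Grouping the indices $k$ by the integer part $l$ of $\varrho_k$, we obtain
\[
\sum_k w_k^{-1}|(P_{k+1}-P_k)\Phi|^2\le C\sum_{l\ge0}e^{-l/2}\big(p+(l+1)^2\big)\le C(1+p).
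\]
By \eqref{sos} and the Cauchy--Schwarz inequality, $\Phi\cdot u$ differs from $\Phi\cdot\sum_k\psi_{k+1}$ by at most $C\sqrt{(1+p)\delta}$. Finally,
\[
\sum_{k\ge0}\psi_{k+1}=\phi(u)+\sum_{k\ge0}(1-e^{-h_{k+1}/2})\,\phi(P_ku),
\]
and therefore
\[
\Phi\cdot\sum_k\psi_{k+1}\le\frac12\sum_kh_{k+1}w_k\varrho_k\le\frac12\int_0^\infty\varrho\,e^{-\varrho/2}d\varrho+\frac14\sum_kw_kh_{k+1}^2\le2+\delta .\qquad\square
\]

\section{6. Gaussian correlator: instability forces dissipation}

Let $\bar a=\langle a\rangle_L=2d\kappa$.

\medskip\noindent{\bf Lemma 4.} {\it There are absolute constants $c,C>0$ with the following property. Let $0<\gamma\le2$, $T=C\gamma^{-3/2}$, $s_0\ge0$ and $S>0$. Suppose that for every $r\in[0,T]$ the mean of $\delta-\bar a$ over $[s_0+r,s_0+r+S]$ is at least $\gamma$. Then $\int_{s_0}^{s_0+S+T}|\dot u|^2\ge cS\gamma^{5/2}$.}

\medskip\noindent{\it Proof.} Replacing $\gamma$ by a small multiple of itself, we may assume that $\gamma$ is small and $T=\gamma^{-3/2}$. Write the integral as $S\varepsilon$.

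Let $Z^\circ$ solve \eqref{Z} with all eigenvalues set to zero. By \eqref{pair} and Jensen's inequality, $Z_0(t,s)\ge e^{-\bar a(t-s)}Z^\circ(t,s)$. Since $R_0\le1$, this gives
\[
\log Z^\circ(s+\tau,s)\le\int_s^{s+\tau}(\xi+\bar a).
\]
We average over $s\in[s_0,s_0+S]$, for fixed $\tau\le T$. The right side averages to at most $(2-\gamma)\tau$. By \eqref{pair}, the left side is a convex decreasing functional of $D$. By the Cauchy--Schwarz inequality, the mean of $D(s+r,s+r')$ is at most $\varepsilon(r-r')^2$. Let $Z^\varepsilon(\tau)$ be $Z^\circ$ computed with the kernel $c_\varepsilon(\tau)=e^{-\varepsilon\tau^2/2}$. Jensen's inequality gives
\[
G(\tau):=e^{-(2-\gamma)\tau}Z^\varepsilon(\tau)\le1\quad\text{on }[0,T],\qquad\dot G=-(2-\gamma)G+(c_\varepsilon G)*G .
\]

For $p\in[\gamma/4,\gamma/2]$, put $y(p)=\int_0^TGe^{-p\tau}d\tau$ and $y_1(p)=\int_0^Tc_\varepsilon Ge^{-p\tau}d\tau$. Then $1/4\le y\le4/\gamma$ and $y-y_1\le\varepsilon y''/2$. Integrating the equation for $G$ gives
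\[
(p+2-\gamma-y_1)\,y=1-r_T,\qquad0\le r_T\le(1+T^2)e^{-\gamma T/4}\le\gamma/16 .
\]
It follows that
\[
\frac\varepsilon2\,y''\ge\frac{(y-1)^2}{y}+\frac\gamma4 .
\]

We finish with the Keller--Osserman argument \cite{KO}. Regard $Y=(y-1)/\sqrt\gamma$ as a function of $-p/\gamma$. It is increasing on an interval of length $1/4$. From $y\le4/\gamma$ we get $y\le1+2|Y|^{2/3}$, and so
\[
Y''\ge b\,(1+|Y|)^{4/3},\qquad b=c\gamma^{5/2}/\varepsilon .
\]
Let $z$ be the increment of $Y$ from the left endpoint. Multiplying by $Y'$ and integrating gives $Y'^2\ge cb\,(z+z^{7/3})$. Hence $1/4\le\int_0^\infty[cb\,(z+z^{7/3})]^{-1/2}dz$, which forces $b\le C$. $\square$

\section{7. Gaussian correlator: sliding and arrest}

We now prove Theorem 3. Here $f^2=\theta^2\bar a$, and $o(\cdot)$ refers to $\kappa\to0$, uniformly in $L$. By \eqref{balance}, the quantity $\delta+{\cal E}-f^2\chi$ decreases at the rate $|\dot u|^2$. Put $q=\langle q_a\rangle_L=|\tilde u_x|^2$. From $(\cL+A)\tilde u=\phi$ we obtain
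\be\label{virial}
\cL q=2\xi-4{\cal E}-\int_0^tM(t,s)\,|\tilde u_x(t)-\tilde u_x(s)|^2\,ds .
\ee
In particular $\cL q\le4$. Thus $q\le4\chi$, and ${\cal E}\le4\bar a\chi$ because $a\le2\bar a$.

Let $K=4/(1-\theta^2)$ if $\theta<1$, and $K=1$ if $\theta>2$. Let $t_*\le\infty$ be the first time at which $\chi=K\kappa^{-1/4}$. For $t\le t_*$, \eqref{green} gives
\[
\int_0^t(R_0-R_a)(t,s)\,ds\le a\sup_{s\le t}\chi(s)^2=O(\kappa^{1/2}).
\]
By \eqref{qa}, all the $q_a$ then agree up to $O(\kappa^{1/4})$. In particular
\be\label{el}
{\cal E}=\frac{\bar a}{2}\,(q+o(1)).
\ee
Cut the path into at most $1+\ell$ pieces of length at most one. Keeping in \eqref{qa} only pairs of times from the same piece gives $q_0\ge e^{-1/2}\chi^2/(1+\ell)$. Since $q_0\le4\chi+1$, we conclude that $\chi\le C(1+\ell)$ up to time $t_*$.

\medskip\noindent{\bf Initial relaxation.} We have $\delta(0)=2$. Let $t_0$ be the first time at which $\delta=\kappa^{3/4}$. For each $\gamma=2^i\kappa^{3/4}<2$ with $i\ge0$, consider the interval between the first times at which $\delta\le2\gamma$ and $\delta\le\gamma$, stopped at $t_*$. On it $\delta-\bar a\ge\gamma/2$, and the dissipation is at most $2\gamma+C\kappa^{3/4}\le C\gamma$. By Lemma 4 its duration is at most $C\gamma^{-3/2}$, so the length traveled is at most $C\gamma^{-1/4}$.

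Summing over $i$ shows that $t_0\wedge t_*\le C\kappa^{-9/8}$, and that $\ell$ and $\chi$ are $O(\kappa^{-3/16})$ up to that time. Hence $t_0<t_*$ and ${\cal E}(t_0)=o(\kappa^{3/4})$. For all $t\ge t_0$ it follows that
\be\label{late}
\delta(t)+{\cal E}(t)+\int_{t_0}^t|\dot u|^2\le2\kappa^{3/4}+fm(t).
\ee

\medskip\noindent{\bf Sliding for $\theta>2$.} Suppose that $m(t)\le c_0\kappa^2t$ for some $t\ge\kappa^{-2}$. By \eqref{late}, for small $\kappa$ the dissipation on $[t_0,t]$ is at most $2c_0f\kappa^2t$. The mean of $\dot m^2$ on this interval is thus $o(f^2)$. By \eqref{ellipse}, the mean of $\delta-\bar a$ on each subinterval of length $t/2$ is at least $(\theta^2/4-1-o(1))\bar a$.

Lemma 4, with $s_0=t_0$ and $S=t/2$, now bounds the dissipation from below by $c_1\kappa^{5/2}t$. The constant $c_1$ depends only on $\theta$ and $d$. This is a contradiction when $c_0$ is small, which proves (i).

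\medskip\noindent{\bf Arrest for $\theta<1$.} Consider $t_0\le t\le t_*\wedge\kappa^{-11/5}$. By \eqref{late}, $\delta$, ${\cal E}$ and the dissipation since $t_0$ are all $O(\kappa^{3/4})$. The Cauchy--Schwarz inequality gives $\ell=O(\kappa^{-29/40})$, so $\ell\delta=O(\kappa^{1/40})$. Lemma 3 and \eqref{virial} then give $\cL q\ge2-o(1)$.

Since $\cL\chi=1$, the function $z=q-(1+\theta^2)\chi$ satisfies $\cL z>0$ on this interval. At a time when $z$ equals its running minimum one has $\cL z\le0$. Therefore $z\ge\min_{[0,t_0]}z\ge-C\kappa^{-3/16}$. Together with \eqref{el} and \eqref{late}, this yields
\[
\frac{1+\theta^2}{2}\,\bar a\chi-o(\kappa^{3/4})\le{\cal E}\le2\kappa^{3/4}+\theta^2\bar a\chi .
\]
In words, advancing stores more elastic energy than the force supplies. It follows that $\chi\le3\kappa^{-1/4}/(1-\theta^2)<K\kappa^{-1/4}$. Hence $t_*>\kappa^{-11/5}$, and $m=f\chi\le C\kappa^{1/4}$ up to that time. This proves (ii).

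\end{document}
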